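# Two Features or Polynomially Many: The Hardness of Aggregation in Compound AI Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** By aggregating responses from several copies of a model, a system designer can obtain outputs that no single prompt elicits. Ananthakrishnan and Jagadeesan characterize when an aggregation operation has this power for *some* feature map, in a principal-agent model with conic constraints on $M$-dimensional outputs. The features are meant to be coarse, but the characterization does not limit their number. We show that accounting for this number is intractable when the constraints are part of the input. Our main result concerns plain averaging. Among operations known to have power, it is NP-hard to tell whether two features suffice or more than $M^{1/4-\varepsilon}$ are needed. Under randomized reductions the exponent rises to $1/2-\varepsilon$. For intersection the gap is two versus $M-M^{\varepsilon}$, nearly matching an upper bound of $M-1$. We also separate the two rules: distinguishing "two features suffice" from "no feature map works" is NP-hard for intersection, but takes polynomial time for addition with positive weights. Finally, for both rules and every fixed $N\ge2$, deciding whether $N$ features suffice is complete for the existential theory of the reals.

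## 1 Introduction

A designer who cannot get a desired output from one prompt can prompt several copies of a model differently and combine the answers. Ananthakrishnan and Jagadeesan [AJ26] study when this helps, using the principal-agent model of Kleinberg and Raghavan [KR19]. Outputs are vectors in $\mathbb R^M_{\ge0}$ subject to conic constraints, and rewards see an output only through $N$ features. An aggregation operation is *elicitability-expanding* if each of its inputs can be elicited but its result cannot. Their main theorems give a condition that holds exactly when an operation is expanding for some feature map.

One might hope to improve this characterization in two ways. The first is to simplify it. When no constraint binds, the condition essentially compares supports (their Corollary 4.6), and they remark that a counterpart for binding constraints seems harder to obtain. The second is to make it respect coarseness. Features represent a limited prompting vocabulary, so the natural regime is $N\ll M$. Yet the map constructed in their sufficiency proof can have about $M^2/4$ features.

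In this work, we show that neither improvement is possible in the worst case, under standard complexity assumptions. Let the *feature number* $N^*$ of an operation be the least number of real-weighted features under which it is expanding, or $\infty$ if there is none. The characterization of [AJ26] decides whether $N^*<\infty$. A short argument shows that a finite $N^*$ is at most $M-1$ (Section 3). For the two aggregation rules of [AJ26], we prove the following, where $\varepsilon>0$ is any constant.

| Task | Intersection | Addition (positive weights) |
|---|---|---|
| Tell $N^*\le2$ from $N^*=\infty$ | NP-hard (Theorem 4.1) | Polynomial time (Theorem 4.2) |
| Tell $N^*\le 2$ from $g\le N^*<\infty$ | NP-hard for $g=M-M^\varepsilon$ (Theorem 4.1) | NP-hard for $g=M^{1/4-\varepsilon}$, and hard for $g=M^{1/2-\varepsilon}$ unless NP = ZPP (Theorem 5.1) |
| Decide $N^*\le N$, for fixed $N\ge2$ | $\exists\mathbb R$-complete (Theorem 5.2) | $\exists\mathbb R$-complete (Theorem 5.2) |

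Our main result is the gap for addition. If averaging has power under some two-feature map, then we can efficiently find a map with $M-1$ features under which it has power. Finding one with $M^{1/4-\varepsilon}$ features is NP-hard. We do not determine the right threshold between this bound and $M-1$.

In all our hard instances, every output is feasible and has full support. Of the three mechanisms identified in [AJ26], only binding set contraction is therefore present. This explains why that mechanism resists a simple description.

### 1.1 Related Work

**Principal-agent models and aggregation.** The closest work is [AJ26], whose single-agent elicitability criterion is our starting point. Kleinberg and Raghavan [KR19] show that optimizing over elicitable outputs is NP-hard for a given feature map. Here the outputs are given and the feature map is unknown. Tang and Zhang [TZ26] study the complexity of aggregating expert predictions in a different model.

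**Transversals and rank minimization.** For our averaging instances, $N^*-1$ is the least dimension of a flat that meets a given family of polytopes. In unbounded dimension, it is NP-hard to stab balls with a line [Meg90] or segments with a hyperplane [BBGMS22]. Those results concern exact decision, whereas Theorem 5.1 gives a polynomial gap even when a line transversal exists.

Rank gaps are known for matrix spaces over finite fields [GRT26] and for positive semidefinite or bounded matrix completion [CH25]. Exact affine rank minimization is $\exists\mathbb R$-complete [Maj26]. We use a rank gap only as an intermediate step, and prove the version we need. Such a gap does not suffice by itself, because a matrix space can couple all of its rows, while each agent's constraints concern only that agent's own vector.

## 2 Model

We use the model of [AJ26].

### 2.1 Outputs, features and rewards

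An output $x\in\mathbb R^M_{\ge0}$ is *feasible* if $Cx\le0$. Some strictly positive output is assumed to be feasible. We call the rows of $C$ and the vectors $-e_1,\dots,-e_M$ the *constraints*. A constraint $c$ is *active* at $x$ if $c\cdot x=0$.

The features are $f_j(\alpha_j\cdot x)$ for $j\in[N]$. The rows $\alpha_j\in\mathbb R^M_{\ge0}$ of the matrix $\alpha$ are nonzero, and each $f_j$ is nonnegative, smooth, concave and strictly increasing. A reward is nondecreasing in every feature and strictly increasing in at least one.

### 2.2 Elicitability and the feature number

An output is *elicitable* if, for some reward and some budget $E>0$, it maximizes the reward among feasible outputs of $\ell_1$ norm at most $E$.

**Proposition 2.1** ([AJ26, Proposition B.1]). *A nonzero feasible $x$ is elicitable if and only if there is no $d\in\mathbb R^M$ with $\alpha d\ge0$, $\mathbf 1\cdot d<0$, and $c\cdot d\le0$ for all constraints $c$ active at $x$.*

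An operation $x^{(1)},\dots,x^{(K)}\to x^{(A)}$ is *expanding under $\alpha$* if every $x^{(k)}$ is elicitable and $x^{(A)}$ is not. Its *feature number* $N^*$ is the least number of rows of such an $\alpha$. It is an *intersection* operation if $x^{(A)}$ is the coordinate-wise minimum of the inputs. It is an *addition* operation if $x^{(A)}=\sum_k w_kx^{(k)}$ with all $w_k>0$.

An instance consists of $C$ and the operation, given by rational numbers in binary. We assume that all $K+1$ outputs are nonzero and feasible. (If $x^{(A)}$ is infeasible, the single feature $\mathbf 1\cdot x$ suffices.) The class $\exists\mathbb R\supseteq\mathrm{NP}$ consists of the problems that reduce in polynomial time to deciding whether a system of polynomial equations and inequalities has a real solution.

## 3 A Geometric View of the Feature Number

In this section, we turn the choice of features into the problem of meeting a family of cones. Proofs are in Appendix A.

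Let $n=M-1$, and fix a rational $M\times n$ matrix $B$ of rank $n$ with $\mathbf 1^\top B=0$. The map $c\mapsto\bar c:=B^\top c$ is onto $\mathbb R^n$ and has kernel $\mathbb R\mathbf 1$. Define
$$\mathcal K(x)=\operatorname{cone}\{\bar c: c\text{ is active at }x\},$$
and call these vectors $\bar c$ its *generators*. Write $\mathcal K_k=\mathcal K(x^{(k)})$ and $\mathcal K_A=\mathcal K(x^{(A)})$. All these cones contain $0$.

A *witness* is a polytope that meets every $\mathcal K_k$ and misses $\mathcal K_A$. A *certificate* is a linear functional that is nonpositive on $\mathcal K_A$ and positive on some generator of each $\mathcal K_k$.

**Lemma 3.1.** *A nonzero feasible $x$ is elicitable if and only if $\operatorname{conv}\{\bar\alpha_1,\dots,\bar\alpha_N\}$ meets $\mathcal K(x)$. Hence $N^*$ is the least number of vertices of a witness.*

**Corollary 3.2.** *We have $N^*<\infty$ if and only if a certificate exists, and deciding this is in NP. A rational certificate yields, in polynomial time, a matrix $\alpha$ with $M-1$ rows under which the operation is expanding.*

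For lower bounds, we need to prescribe the cones. A *stack* is a family of $K\ge3$ nonempty rational polytopes $G_k\subset\{v\in\mathbb R^n:v_1=1\}$, together with distinct integers $\tau_k$ such that $|v_2-\tau_k|\le1/4$ on $G_k$. Each polytope is given as the convex hull of a list of points. We call $\tau_k$ the *position* of $G_k$, and set
$$\rho=\min\{\dim\operatorname{span}(v^{1},\dots,v^{K}):v^{k}\in G_k\}.$$

**Lemma 3.3.** *From a stack one can compute, in polynomial time, constraints $C$ and strictly positive feasible vectors $x^{(1)},\dots,x^{(K)},b\in\mathbb R^{n+1}$ such that $\mathcal K_k=\operatorname{cone}G_k$ and $\bigwedge_kx^{(k)}=b/2$. Either of the following can be arranged in addition.*

*(a) The average of the $x^{(k)}$ is $b$, and $\mathcal K(b)=\{0\}$. Then both averaging and intersection have $N^*=\rho$.*

*(b) We have $\mathcal K(b)=\operatorname{cone}G_0$, where $G_0$ is a further given polytope that extends the stack at position $0$. This option requires that $1$ and $-1$ be among the positions.*

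## 4 Separating Intersection from Addition

We first ask whether a two-feature explanation of an operation's power at least makes that power easy to detect. The answer depends on the rule.

**Theorem 4.1.** *For intersection operations with strictly positive feasible outputs, the following are NP-hard:*

*(a) distinguishing $N^*\le2$ from $N^*=\infty$;*

*(b) for any fixed $\varepsilon>0$, distinguishing $N^*\le2$ from $M-M^\varepsilon\le N^*<\infty$.*

With Corollary 3.2, part (a) shows that deciding elicitability-expansion is NP-complete.

**Theorem 4.2.** *There is a polynomial-time algorithm that, given an addition operation with $N^*\le2$, finds a matrix $\alpha$ with $M-1$ rows under which the operation is expanding. In particular, it distinguishes $N^*\le2$ from $N^*=\infty$.*

**Proof ideas.** The full proofs are in Appendix B. Intersection can activate constraints that are slack at every input, so $\mathcal K_A$ can be an independent obstacle. Avoiding it encodes the containment of one polytope in another, a source of hardness going back to Freund and Orlin [FO85]. Under addition, $\mathcal K_A$ is a face of every $\mathcal K_k$. Then either two constraints account for all agents, or a certificate lies in one of a few explicit planes.

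## 5 Hardness of Coarse Features under Addition

By Theorem 4.2, the previous reduction cannot work for addition unless P = NP. In this section, we show that the number of features is nevertheless hard to approximate.

### 5.1 Hardness results

**Theorem 5.1.** *Fix $\varepsilon>0$. Consider operations in which $x^{(A)}$ is the average of the inputs and has no active constraint.*

*(a) It is NP-hard to distinguish $N^*\le2$ from $M^{1/4-\varepsilon}<N^*<\infty$.*

*(b) Unless NP = ZPP, no polynomial-time algorithm distinguishes $N^*\le2$ from $M^{1/2-\varepsilon}<N^*<\infty$.*

The exact problem is harder than NP, unless $\mathrm{NP}=\exists\mathbb R$.

**Theorem 5.2.** *For every fixed $N\ge2$, deciding whether $N^*\le N$ is $\exists\mathbb R$-complete. This holds for averaging and for intersection, even when $N^*<\infty$ is promised. Moreover, some rational averaging instance has $N^*=2$ but is not expanding under any rational $\alpha$ with two rows.*

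### 5.2 Main lemmas

The rows and columns of $a\times a$ matrices are indexed by $0,\dots,a-1$. We reduce from positive 1-in-3 SAT, which is NP-complete [Sch78]. An instance lists triples of variables, and exactly one variable in each triple must be true.

**Lemma 5.3.** *Given an instance with $s\ge3$ variables and an integer $R\ge1$, one can compute in time $\mathrm{poly}(s,R)$ a rational linear space $X$ of real $a\times a$ matrices, with $R\le a\le s^{O(1)}R\log(2R)$, such that:*

- *if the instance is satisfiable, then $pp^\top\in X$ for some $p\in[-1,1]^a$ with $p_0=1$;*
- *otherwise, every $H\in X$ with $H_{00}\neq0$ has rank greater than $R$.*

In our reduction, agent $k$ will choose its own matrix $H_k\in X$ and expose one combination $\gamma_k^\top H_k$ of its rows. Different agents may choose different matrices, each tailored to its own test. The next lemma shows that this does not help them.

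Call vectors $\gamma_1,\dots,\gamma_K\in\mathbb Z^a$ *$(N,R)$-revealing* if the following holds. Let $H_1,\dots,H_K$ be any $a\times a$ matrices with $00$ entry equal to $1$. Suppose that they span a space $\Phi$ of dimension at most $N$, and that the vectors $\gamma_k^\top H_k$ span a space $\Psi$ of dimension at most $2N$. Then $\Phi$ contains a matrix of rank at most $R$ with nonzero $00$ entry.

**Lemma 5.4.** *Let $1\le N\le a$ and $K=5a^5$.*

*(a) The vectors $\gamma_k=(k^{\sigma_0},\dots,k^{\sigma_{a-1}})$, where $\sigma_j=j+2aj^2$, are $(N,2N^2)$-revealing.*

*(b) Independent uniform vectors from $\{1,\dots,2N\}^a$ are $(N,3N)$-revealing with probability at least $3/4$.*

### 5.3 Proof ideas for the main theorems

The full proofs are in Appendix C. If $H=pp^\top$, then every combination of the rows of $H$ is a multiple of row $0$. This lets every agent choose a point on the single line $\{(H,tH):t\in\mathbb R\}$, and a line costs two features. Conversely, a witness with $N$ vertices confines the matrices and their exposed rows to small subspaces. Lemma 5.4 then produces a matrix of low rank, and Lemma 5.3 produces a satisfying assignment.

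Lemma 5.3 encodes an assignment as one real number, following Plaisted [Pla84] and the Chebyshev variant of Perrucci and Sabia [PS07]. As in [GRT26], the matrices consist of pseudo-moments. Each step of the encoding loses some moments, and we use low rank to recover them, by a triangularity argument resembling the distance bound for hyperbolic codes [SH93]. Lemma 5.4(b) combines a test-sequence argument in the style of [HS80] with the maximal-rank argument of Flanders [Fla62].

### 5.4 Conceptual insights for system designers

Knowing that an operation helps under some prompting limitation does not tell a designer whether it helps under a small prompting vocabulary. For averaging, no efficient test can even approximate the required vocabulary size unless P = NP. The condition of [AJ26] also has the appealing form of a short list of multipliers that can be checked directly. For a fixed number $N\ge 2$ of features, no short and efficiently checkable proof of expansion exists in general, unless $\mathrm{NP}=\exists\mathbb R$.

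## 6 Discussion

We have shown that the characterization of elicitability-expansion cannot be made efficiently decidable, and cannot be efficiently refined to count features, unless P = NP. Binding set contraction alone is responsible for both obstacles.

**Limitations and extensions.** Our results concern worst-case constraints and exact elicitation with real feature weights. They leave open what happens when outputs need only be approximately elicited. For addition, we do not know whether the gap extends to $M^{1-\varepsilon}$, or whether the exponent $1/2-\varepsilon$ can be reached deterministically.

---

## Appendix A: Proofs for Section 3

### A.1 Proof of Lemma 3.1

By Proposition 2.1 and Farkas' lemma, $x$ is elicitable if and only if
$$\alpha^\top\nu=\mathbf 1+\sum_{c\text{ active at }x}\lambda_c\,c\qquad\text{for some }\nu,\lambda\ge0.\tag{1}$$
If (1) holds, taking the inner product with $x$ shows that $\nu\ne0$. Applying $B^\top$ and dividing by $\|\nu\|_1$ gives a point of the convex hull that lies in $\mathcal K(x)$.

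Conversely, such a point gives $\alpha^\top\nu=\theta\mathbf 1+\sum_c\lambda_cc$, with $\nu$ a probability vector, $\lambda\ge0$ and $\theta\in\mathbb R$. Take the inner product with a strictly positive feasible output. The left side is positive and the sum over $c$ is nonpositive, so $\theta>0$. Dividing by $\theta$ gives (1).

Finally, every point of $\mathbb R^n$ equals $\bar\alpha_j$ for some positive $\alpha_j$, since we may add multiples of $\mathbf 1$. ∎

### A.2 Proof of Corollary 3.2

A witness is compact, convex and disjoint from the closed cone $\mathcal K_A$. So some $d$ is positive on the witness and nonpositive on $\mathcal K_A$. We say that $d$ *separates* the witness. It is positive at a point of each $\mathcal K_k$, hence on a generator, so it is a certificate.

Conversely, given a certificate $d$, scale one generator of each $\mathcal K_k$ so that it lies in the hyperplane $d\cdot v=1$. A large simplex in this hyperplane contains all these points. It is a witness with $n=M-1$ vertices.

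For membership in NP, guess the $K$ generators and find $d$ by linear programming. ∎

### A.3 Proof of Lemma 3.3

Choose the rows of $B$ as
$$B_1=e_1,\qquad B_2=ne_2,\qquad B_i=e_1+e_i\ \ (3\le i\le n),\qquad B_M=-\sum_{i\le n}B_i.$$
Let $y^k=(-\tau_k^2,2\tau_k,0,\dots,0)$. In case (a), let $y^A$ be the average of the $y^k$. In case (b), let $y^A=y^0=0$.

For each $i$, there is a $k$ with $B_i\cdot(y^k-y^A)<0$. In case (a), this is because $B_i\cdot y^k$ is a nonconstant polynomial in $\tau_k$ of degree at most two, and $K\ge3$. In case (b), take $\tau_k=-1$ for $i\le n$ and $\tau_k=1$ for $i=M$. Set
$$b_i=-2\min_{k\in[K]}B_i\cdot(y^k-y^A)>0,\qquad x^{(k)}=b+B(y^k-y^A).$$
Then $\bigwedge_kx^{(k)}=b/2>0$. In case (a), the average is $b$. In case (b), put $x^{(0)}=b$ and include the index $0$ below.

For each listed point $v$ of each $G_k$, give $C$ the unique row $c$ with $\bar c=v$ and $c\cdot x^{(k)}=0$. For $j\ne k$,
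$$c\cdot x^{(j)}=v\cdot(y^j-y^k)=(v_2-\tau_k)^2-(v_2-\tau_j)^2<0.$$
So all these outputs are feasible, and the constraints active at $x^{(k)}$ are exactly those from $G_k$. In case (a), averaging gives $c\cdot b<0$ for every row, so $\mathcal K(b)=\{0\}$.

It remains to show that $N^*=\rho$ in case (a). A witness contains a positive multiple of a point of each $G_k$, so it has at least $\rho$ vertices. Conversely, points $v^k\in G_k$ spanning $\rho$ dimensions lie in a $(\rho-1)$-dimensional flat inside $\{v_1=1\}$. A large simplex in that flat is a witness with $\rho$ vertices. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Theorem 4.1

**Part (a).** Take a 3-CNF formula with $s$ variables and $m\ge2$ clauses. Identify the literals with the vectors $\pm e_i\in\mathbb R^s$, and let $Q_0$ be their convex hull. Let $Q_j$ be the convex hull of $Q_0$ and the points $2\ell$, for the literals $\ell$ of clause $j$. Apply Lemma 3.3(b) to
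$$G_0=\{1\}\times\{0\}\times Q_0,\qquad G_j^{\pm}=\{1\}\times\{\pm j\}\times Q_j\quad(j\in[m]).$$

Suppose that $z\in\{\pm1\}^s$ satisfies the formula, and put $p=z/(s-\tfrac12)$. If $\ell=z_he_h$ is a true literal of clause $j$, then
$$p=\frac1{s-1/2}\Big(\tfrac12(2\ell)+\sum_{i\ne h}z_ie_i\Big)\in Q_j.$$
Since $\|p\|_1>1$, we have $p\notin Q_0$. So the segment $\{(1,t,p):|t|\le m\}$ is a witness, and $N^*\le2$.

Conversely, let $(d_1,d_2,w)$ be a certificate. It is nonpositive on $G_0$, so $d_1\le0$ and $d_1+w\cdot q\le0$ for all $q\in Q_0$. For each clause $j$, choose the sign for which $\pm jd_2\le0$. Positivity at some point of that $G_j^\pm$ gives $d_1+w\cdot q>0$ for some $q\in Q_j$. Hence $d_1+2w\cdot\ell>0$ for a literal $\ell$ of the clause, and so $w\cdot\ell>0$. The signs of $w$ therefore satisfy the formula.

**Part (b).** Append $r$ new coordinates, equal to zero on the existing polytopes. Use $r$ copies of the family $(G_j^\pm)$, placing copy $g$ at the positions $\pm((g-1)m+j)$. Enlarge each polytope of copy $g$ by the point $(1,\tau,0,e_g)$, where $\tau$ is its position. Now $M=s+r+3$, and we choose $r$ polynomial in $s$ so that $s+3\le M^\varepsilon$.

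The sum of the new coordinates is a certificate, so $N^*<\infty$. If the formula is satisfiable, the segment from part (a), suitably extended, is still a witness.

Suppose that the formula is unsatisfiable, and take any witness and a functional separating it. From each agent's polytope, choose a point that has a positive multiple in the witness. If all the points chosen in copy $g$ had zero new coordinates, the argument of part (a) would give a satisfying assignment. So each copy $g$ has a chosen point whose new coordinates form a nonzero multiple of $e_g$. These $r$ points are linearly independent. Hence $N^*\ge r\ge M-M^\varepsilon$. ∎

### B.2 Proof of Theorem 4.2

By Corollary 3.2, it suffices to find a certificate. Rescale each input to have $\ell_1$ norm $1$, and write $x^{(j)}-x^{(k)}=By_{jk}$. A constraint is active at $x^{(A)}$ exactly when it is active at every input. If $c$ is active at $x^{(k)}$, then
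$$\bar c\cdot y_{jk}=c\cdot x^{(j)}\le0,\quad\text{with equality exactly when $c$ is active at }x^{(j)}.\tag{2}$$
In particular, every $y_{jk}$ is orthogonal to $Z=\operatorname{span}\mathcal K_A$.

Let $\Pi=[v,v']$ be a witness, and choose $v^k\in\Pi\cap\mathcal K_k$. Write $v^k$ as a positive combination of the $\bar c$, over a set $U_k$ of constraints active at $x^{(k)}$. If $v^k\in Z$, then (2) makes all of $U_k$ active at every input. This would give $v^k\in\mathcal K_A$, so in fact $v^k\notin Z$.

**Case 1: $\Pi$ meets $Z$.** Modulo $Z$, the segment lies on a line through the origin. So the agents fall into at most two classes, within each of which the $v^k$ are positive multiples of one another modulo $Z$. For $j,k$ in one class, there is $\lambda>0$ with
$$0\ge v^k\cdot y_{jk}=-\lambda\,v^j\cdot y_{kj}\ge0.$$
By (2), all of $U_k$ is active throughout the class of $k$. A functional separating $\Pi$ is positive on $\bar c$ for some $c\in U_k$.

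Thus there are two constraints, possibly equal, such that every input has one of them active and some certificate is positive on both generators. We find such a certificate by solving one linear program for each pair of constraints.

**Case 2: $\Pi$ misses $Z$.** Let $d_0,d_1,\dots$ be a rational basis of $Z^\perp$, and set $d(u)=\sum_iu^id_i$. The polynomials $f=v\cdot d(u)$ and $g=v'\cdot d(u)$ are nonzero and have degree less than $n$.

If they are linearly independent, their Wronskian is nonzero at some $u\in[2n]$. Some vector in $\operatorname{span}(d(u),d'(u))$ is then positive at both $v$ and $v'$. If they are dependent, they are positive multiples of each other, because $\Pi$ misses $Z$. Then $d(u)$ or $-d(u)$ is positive at both endpoints, for some $u\in[2n]$.

In both cases, one of these $2n$ spans contains a certificate. Each span has dimension at most two and lies in $Z^\perp$. The generators cut it into polynomially many open sectors, and it suffices to test one vector in each.

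The algorithm runs both searches, and reports failure if neither finds a certificate. ∎

## Appendix C: Proofs for Section 5

### C.1 Proof of Lemma 5.3

**A univariate system.** Let $q_1<\dots<q_s$ be the first $s$ primes, and let $m$ be their product. The Chebyshev polynomials satisfy $T_j(\cos\theta)=\cos j\theta$ and $T_i\circ T_j=T_{ij}$. Put $J_l=\frac1{q_l}\sum_{j=0}^{q_l-1}T_j$, and consider the system
$$T_m(z)-1=0,\qquad\sum_{l\in I}J_l\big(T_{m/q_l}(z)\big)-1=0\quad\text{for each triple }I.\tag{3}$$
The complex roots of the first equation are the numbers $\cos(2\pi k/m)$ with $k\in\mathbb Z$. At such a root, $J_l(T_{m/q_l}(z))$ is $1$ if $q_l$ divides $k$, and $0$ otherwise. Every divisibility pattern occurs. So (3) has a complex solution exactly when the instance is satisfiable, and all solutions lie in $[-1,1]$.

**The space $X$.** Let $\mathcal D$ consist of the prefix products of $q_1\cdots q_s$, and of the prefix products of this sequence with one prime omitted. It has $O(s^2)$ elements, including $1$, $m$ and every $m/q_l$. If $\delta\in\mathcal D$ has largest prime factor $q$, then $\delta/q\in\mathcal D$.

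Define the *size* of a monomial by $|z^iw^j|=(i+1)(j+1)$, and let $D=2Rq_s$. Index rows and columns by pairs $(\delta,\mu)$, where $\delta\in\mathcal D$ and $\mu$ is a monomial of size at most $4D$. The index $0$ is $(1,1)$. There are $O(D\log D)$ such monomials, which gives the bound on $a$.

Given $H$, define linear functionals by $L_\delta(\mu)=H_{0,(\delta,\mu)}$. Let $X$ be defined by the following linear equations.

1. $H_{(\delta,\mu),(\delta,\mu')}=L_\delta(\mu\mu')$ whenever $|\mu\mu'|\le4D$.
2. $L_1(z^iw^j)=L_1(z^{i+j})$ whenever $|z^iw^j|\le D$.
3. $L_\delta(z^iw^j)=L_{\delta/q}(z^iT_q(w)^j)$ whenever $\delta\ne1$ and $|z^iw^j|\le2R$. Here $q$ is the largest prime factor of $\delta$.
4. For $0\le i<R$, we have $L_m(z^iw)=L_1(z^i)$, and $\sum_{l\in I}L_{m/q_l}(z^iJ_l(w))=L_1(z^i)$ for each triple $I$.

All monomials appearing in items 2–4 have size at most $D$. The equations can be written down in time $\mathrm{poly}(s,R)$.

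**Completeness.** If $\zeta$ solves (3), set $p_{(\delta,\mu)}=\mu(\zeta,T_\delta(\zeta))\in[-1,1]$. Then $pp^\top$ satisfies items 1–4.

**Soundness.** Let $H\in X$ have rank at most $R$. Its rows $(1,z^i)$, for $0\le i\le R$, are linearly dependent. By item 1, there is a monic polynomial $g$ of degree at most $R$ with $L_1(g(z)z^j)=0$ for all $j<D$. Define
$$\Lambda(f)=L_1(f\bmod g)\ \text{ on }\mathbb R[z],\qquad\Lambda_\delta(f)=\Lambda\big(f(z,T_\delta(z))\big)\ \text{ on }\mathbb R[z,w].$$
Then $\Lambda$ agrees with $L_1$ on polynomials in $z$ of degree less than $D$. Every matrix of the form $(\Lambda_\delta(\mu\mu'))_{\mu,\mu'}$ has rank at most $R$, since it factors through $\mathbb R[z]/(g)$.

*Claim: $L_\delta=\Lambda_\delta$ on all monomials of size at most $D$.*

For $\delta=1$, this follows from item 2. For $\delta>1$, item 3 and induction show that $\nu=L_\delta-\Lambda_\delta$ vanishes on monomials of size at most $2R$. Suppose that the claim fails, and let $\mu^*=z^iw^j$ have the least size among monomials with $\nu(\mu^*)\ne0$. Then $2R<|\mu^*|\le D$.

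Form the square matrix with entries $\nu(\mu\mu^*/\mu')$, where $\mu$ and $\mu'$ range over the $|\mu^*|$ divisors of $\mu^*$. These monomials have size at most $(2i+1)(2j+1)\le4D$. By item 1, the matrix is a submatrix of $H$ minus a matrix of rank at most $R$. So its rank is at most $2R$.

Order the divisors by the weight $\omega(z^{i'}w^{j'})=\frac{i'}{i+1}+\frac{j'}{j+1}$, breaking ties arbitrarily. Suppose that $\mu\ne\mu'$ and $\omega(\mu)\le\omega(\mu')$, and write $\mu/\mu'=z^{h}w^{k}$. Then
$$\frac{|\mu\mu^*/\mu'|}{|\mu^*|}=\Big(1+\frac h{i+1}\Big)\Big(1+\frac k{j+1}\Big)<1,$$
because the two factors are positive, have sum at most $2$, and are not both $1$. By minimality of $\mu^*$, this entry is zero. The matrix is therefore triangular with nonzero diagonal, and has rank $|\mu^*|>2R$. This contradiction proves the claim.

By the claim and item 4, $\Lambda(z^iF)=0$ for every $i<R$ and every polynomial $F$ in (3). The monomials $z^i$ with $i<R$ span $\mathbb R[z]/(g)$, and $\Lambda$ vanishes on $(g)$. So $\Lambda$ vanishes on the ideal generated by (3). If the instance is unsatisfiable, that ideal contains $1$, and hence $H_{00}=\Lambda(1)=0$. ∎

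### C.2 Proof of Lemma 5.4

For $\gamma\in\mathbb R^a$, define the linear map
$$S(\gamma):\Phi\to\mathbb R^a/\Psi,\qquad H\mapsto\gamma^\top H.$$
It depends linearly on $\gamma$, and $S(\gamma_k)H_k=0$ for every $k$.

**Part (a).** Let $\gamma(u)=(u^{\sigma_j})_j$, and let $r\le N$ be the rank of $S(\gamma(u))$ over $\mathbb R(u)$. A nonzero $r\times r$ minor $\Delta(u)$ has degree less than $2a^3N<K$. So $\Delta(k)\ne0$ for some $k\in[K]$.

Fix the coordinates outside the columns of this minor to be those of $H_k$, and solve for the others by Cramer's rule. Clearing the denominator gives a polynomial $H(u)$, with coefficients in $\Phi$, such that
$$S(\gamma(u))H(u)=0\ \text{ identically},\qquad H(k)=\Delta(k)H_k.$$
The coordinates of $H(u)$ span a space of polynomials of dimension $N'\le N$. Choose a basis $h_1,\dots,h_{N'}$ of this space with distinct degrees, and write $H(u)=\sum_ih_i(u)A_i$ with $A_i\in\Phi$. Some $A_i$ has nonzero $00$ entry.

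The sum $\sigma_j+\sigma_{j'}$ determines $j+j'$ and $j^2+j'^2$, and hence determines $\{j,j'\}$. So two distinct translates of $\{\sigma_j\}$ share at most one element. The $aN'$ polynomials $u^{\sigma_j}h_i(u)$ therefore have at least $aN'-\binom{N'}2$ distinct degrees. Their linear relations form a space of dimension at most $\binom N2$.

Every $y\in\Psi^\perp$ gives such a relation:
$$\sum_{i,j}(A_iy)_j\,u^{\sigma_j}h_i(u)=\gamma(u)^\top H(u)\,y=0.$$
So each $A_i$ has rank at most $\binom N2$ on $\Psi^\perp$. Since $\Psi^\perp$ has codimension at most $2N$, we get $\operatorname{rank}A_i\le2N+\binom N2\le2N^2$.

**Part (b).** We use the following theorem of [RBG01]: $h$ polynomials of degree at most $r$ in $v$ variables have at most $\binom{hr+v}{v}\le(hr+1)^v$ zero-patterns. A zero-pattern is the subset of the polynomials that vanish at a given point.

Fix $1\le r\le N$, and consider all $r\times r$ matrices of real linear forms in $\gamma$. At each of the $(2N)^a$ grid points, the determinant is a polynomial of degree $r$ in the $ar^2$ coefficients of the forms. So the number of subsets of the grid that arise as zero sets of such determinants is at most
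$$(2N)^{(a+1)a^3}\le2^{2a^5}.$$
By the Schwartz–Zippel lemma, a determinant that is not identically zero vanishes on at most half of the grid. Hence, with probability at least $1-a\,2^{2a^5}2^{-K}\ge3/4$, every such determinant of order at most $N$ is nonzero at some $\gamma_k$. Assume this event.

Let $r$ be the maximum rank of $S(\gamma)$ over $\gamma\in\mathbb R^a$. Then $S(\gamma_k)$ has rank $r$ for some $k$. Choose $A_1,\dots,A_r\in\Phi$ with independent images under $S(\gamma_k)$.

Fix any $\gamma$. As $\theta\to0$, the images of $A_1,\dots,A_r,H_k/\theta$ under $S(\gamma_k+\theta\gamma)$ converge to
$$S(\gamma_k)A_1,\ \dots,\ S(\gamma_k)A_r,\ S(\gamma)H_k.$$
These limits must be dependent, since $r$ is the maximum rank. Thus $S(\gamma)H_k\in\operatorname{im}S(\gamma_k)$ for every $\gamma$. The row space of $H_k$ therefore has dimension at most $\dim\Psi+r\le3N$. ∎

### C.3 Proof of Theorem 5.1

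Given a positive 1-in-3 SAT instance with $s$ variables, let $N=s^\kappa$ for a large integer constant $\kappa$. Take $R=2N^2$ for part (a) and $R=3N$ for part (b). Obtain $X$ from Lemma 5.3, and $\gamma_1,\dots,\gamma_K$ from the corresponding part of Lemma 5.4.

**The stack.** Let $n=2a^2$. View a point of $\mathbb R^n$ as a pair $(H,H')$ of matrices, whose first two coordinates are $H_{00}$ and $H'_{00}$. Write $H_{j\bullet}$ for row $j$. With $\eta_k=1/(4\|\gamma_k\|_1)$, define
$$W_k=\Big\{(H,H'):\ H\in X,\ \ H_{00}=1,\ \ H'_{0\bullet}=kH_{0\bullet}+\eta_k\gamma_k^\top H,\ \ |H'_{00}-k|\le\tfrac14\Big\}.\tag{4}$$
If the instance is satisfiable, take $H=pp^\top$ from Lemma 5.3 and $t_k=k+\eta_k\gamma_k^\top p$. Then
$$(H,t_kH)\in W_k\cap[-K-1,K+1]^n.\tag{5}$$
So if some $W_k$ is empty, the instance is unsatisfiable. In that case we use the fixed stack of points $(1,k,k^2)$ for $k=1,2,3$, which has $\rho=3$ and $M=4$.

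Otherwise, use Gaussian elimination to parametrize the solutions of the equations in (4) by free coordinates. Include $H'_{00}$ among them unless it is constant. Let $H'_{00}$, if free, range over $[k-\frac14,k+\frac14]$. Let the other free coordinates range over a simplex containing the cube with coordinates in $[-K-1,K+1]$. This gives a polytope $G_k$ with $O(n)$ vertices and
$$W_k\cap[-K-1,K+1]^n\subseteq G_k\subseteq W_k.$$
The $G_k$ form a stack with $\tau_k=k$. Lemma 3.3(a) turns it into an averaging operation with $N^*=\rho<\infty$.

**Completeness.** The points in (5) lie in the span of $(H,0)$ and $(0,H)$. So $N^*\le2$.

**Soundness.** Suppose that points $(H_k,H'_k)\in G_k$ span at most $N$ dimensions. Then so do the $H_k$. The vectors
$$\gamma_k^\top H_k=\eta_k^{-1}\big((H'_k)_{0\bullet}-k(H_k)_{0\bullet}\big)$$
span at most $2N$ dimensions. If the $\gamma_k$ are $(N,R)$-revealing, then $X$ contains a matrix of rank at most $R$ with nonzero $00$ entry. By Lemma 5.3, the instance is satisfiable. Hence unsatisfiable instances give $N^*>N$.

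**Parameters.** We have $M=2a^2+1\le s^{O(1)}R^2\log^2(2R)$. For $\kappa$ large in terms of $\varepsilon$, this gives $N\ge M^{1/4-\varepsilon}$ in part (a) and $N\ge M^{1/2-\varepsilon}$ in part (b). All numbers have polynomial bit length.

In part (b), completeness always holds and soundness holds with probability at least $3/4$. A polynomial-time distinguisher would therefore give $\mathrm{NP}\subseteq\mathrm{coRP}$, and so NP = ZPP. ∎

### C.4 Proof of Theorem 5.2

**Membership.** By Lemma 3.1, $N^*\le N$ holds exactly when there are $N$ points, a convex combination of them in each $\mathcal K_k$, and a functional that is positive on the points and nonpositive on the generators of $\mathcal K_A$. This is an existential sentence of polynomial size.

**Hardness for $N=2$.** It is $\exists\mathbb R$-complete to decide whether a system of integer polynomials of degree at most two has a common zero in the unit ball [Sch13, Lemma 3.9]. Add a slack variable and the equation of the unit sphere, so that every real solution lies in the ball. Call the variables $p_1,\dots,p_{a-1}$, and put $p_0=1$.

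Let $X$ be the space of symmetric matrices that satisfy the equations with each $p_ip_j$ replaced by $H_{ij}$. The rank-one matrices in $X$ with $H_{00}=1$ are exactly the matrices $pp^\top$ for solutions $p$.

Let $K=a+3$. For $k\le a$, define $W_k$ by (4), with $\gamma_k$ the unit vector selecting row $k-1$. For $k=a+1,a+2,a+3$, let
$$W_k=\{(H,kH):H\in X,\ H_{00}=1\}.$$
Build a stack from these sets as in Appendix C.3, including the treatment of empty sets. A solution $p$ gives $\rho\le2$ as before.

Conversely, suppose that $\rho\le2$. The chosen points lie on a line in $\{v_1=1\}$. Parametrize this line affinely as $(H(t),H'(t))$, where $t$ is the second coordinate. The polynomial $H'(t)-tH(t)$ has degree at most two and vanishes at $a+1$, $a+2$ and $a+3$. So it is identically zero. Hence $H(t)$ is a constant matrix $H\in X$, and $H'(t)=tH$.

For $k\le a$, let $t_k$ be the parameter of the point chosen in $G_k$. Then (4) gives
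$$(t_k-k)H_{0\bullet}=\tfrac14H_{k-1,\bullet}.$$
So $H$ has rank one, and the system has a solution. Lemma 3.3(a) completes the reduction for both rules.

**Larger $N$.** Append $N-2$ coordinates, equal to zero on the existing polytopes. For each new coordinate $i$, add the single point $(1,\tau,0,\dots,0,e_i)$ at an unused position $\tau$. This increases $\rho$ by exactly $N-2$.

**Irrational weights.** Apply the reduction for $N=2$ to the equation $2p_1^2=1$, which gives an instance with $N^*=2$. If a rational $\alpha$ with two rows worked, the line above would be $\operatorname{span}(\bar\alpha_1,\bar\alpha_2)\cap\{v_1=1\}$, which is rational. Then $H$ would be rational, contradicting $H_{01}=\pm1/\sqrt2$. ∎
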